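\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Mid}{\operatorname{mid}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Descent}{\textup{\textsc{Descent}}}
\newcommand{\Search}{\textup{\textsc{Search}}}
\newcommand{\Win}{\mathrm{Win}}
\newcommand{\Lose}{\mathrm{Lose}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Contraction Fixed Points in Polynomial Time\\
for Product Norms and Unknown Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

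\begin{document}
\maketitle

\begin{abstract}
The decomposition theorem of Chen, Li and Yannakakis splits an $\ell_\infty$
fixed point problem into factors and multiplies their costs. A recent algorithm
of OpenAI is polynomial in the number of factors, when each factor is a line
with its usual metric. We show that polynomial time requires neither that the
factors be lines nor that the metric be known.

First, fix any rational polyhedral norm and take the maximum of $k$ copies of it.
We find an $\eps$-fixed point of a nonexpansive map in time
$\poly(k,\log(1/\eps))$. Second, let $f\colon[0,1]^k\to[0,1]^k$ be a
$(1-\gamma)$-contraction for a metric $\max_i|\phi_i(x_i)-\phi_i(y_i)|$, where
the $\phi_i$ are \emph{unknown} piecewise linear functions with $M$ pieces and
slopes in $[1/S,1]$. We find an $\eps$-fixed point in time
$\poly(k,M,\log(S/\eps\gamma))$. More generally, any procedure that decreases an
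unknown max-separable Lyapunov function with polynomially many pieces can be
accelerated in this way. Lower bounds for Tarski fixed points show that in this
general form the dependence on the number of pieces cannot be polylogarithmic.

Both algorithms extend OpenAI's recursion, which is driven by balanced points.
For an unknown metric, the convex program that supplies these points is no longer
available. We show that they are instead the fixed points of an explicit map
that is nonexpansive in the $\ell_1$-norm.
\end{abstract}

\section{Introduction}

A self-map $f$ of a metric space is a $(1-\gamma)$-\emph{contraction} if it
multiplies every distance by at most $1-\gamma$, and it is \emph{nonexpansive}
if this holds with $\gamma=0$. On a complete space, the iterates of a contraction
converge to its only fixed point~\cite{Ban22}. The number of iterations grows like
$1/\gamma$, and the basic algorithmic question is when this can be replaced by a
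polynomial in $\log(1/\gamma)$. Some restriction on the metric seems necessary,
since the problem is CLS-complete when the metric is part of the
input~\cite{DTZ18}.

In many applications a state has $k$ components, and the distance between two
states is the largest distance between corresponding components. The simplest
example is the $\ell_\infty$-norm, which governs stochastic
games~\cite{Sha53,Con92}. Two other situations are common. The components may be
short vectors with a norm of their own, such as the messages of belief
propagation~\cite{MK07}. Or one may know that a suitable measure of distance exists
without being able to write it down. This happens for asynchronous iterations and
monotone systems, whose convergence is certified by a maximum of univariate
functions that depend on the map itself~\cite{BT89,RRD13}.

We study both situations in the \emph{black-box} model. The algorithm learns about
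$f$ only by asking for its values, and must find an $\eps$-\emph{fixed point}, that
is, a point $x$ with $\|f(x)-x\|\le\eps$. Its \emph{query complexity} counts
evaluations of $f$. Its \emph{time complexity} counts all other bit operations as
well. Our algorithms are deterministic.\medskip

\noindent\textbf{Prior work.}
For the $\ell_\infty$-norm on $[0,1]^k$, Shellman and Sikorski~\cite{SS03} obtained
time $O(\log^k(1/\eps))$. Chen, Li and Yannakakis~\cite{CLY25} introduced
\emph{balanced points} and used them to show that $O(k\log(1/\eps))$ queries
suffice. They later proved a decomposition theorem~\cite{CLY26}: the problem in
dimension $a+b$ can be solved with the product of the query complexities in
dimensions $a$ and $b$. Feodorov and Haslebacher~\cite{FH26} derived a
subexponential algorithm from it, and Soleymani and Farina~\cite{SF26} reached
quasipolynomial time by boosting. Polynomial time was then achieved by
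OpenAI~\cite{Ope26}. We refer to Fearnley's exposition~\cite{Fea26} of that
algorithm.

For finite $p$, polynomial time in the $\ell_p$-norm is classical when
$p=2$~\cite{STW93,HKS99}. It was recently obtained for even $p$~\cite{DFZ26}, for
$p=1$~\cite{L1}, and for every fixed $p$~\cite{Lp}. Each of these algorithms is built
for a norm that is known in advance. The Tarski problem on a grid of side $N$, which
has no given metric, behaves differently: it needs $(\log N)^{\Omega(\log k)}$
queries~\cite{CGL26}.\medskip

\noindent\textbf{Our first contribution.}
We prove a decomposition theorem whose cost is polynomial in the number of factors,
for factors carrying any fixed polyhedral norm.

\begin{theorem}\label{thm:blocks}
Fix $d$ and a norm $\|\cdot\|_B$ on $\R^d$ whose unit ball is a rational polytope.
Equip $X=([0,1]^d)^k$ with the norm $\|x\|=\max_{i\in[k]}\|x_i\|_B$. An $\eps$-fixed
point of a nonexpansive map $f\colon X\to X$ can be found with
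$k^{O(1)}\log(1/\eps)$ queries and in time $\poly(k,\log(1/\eps))$. The exponents
depend only on $\|\cdot\|_B$.
\end{theorem}

The case $d=1$ is OpenAI's theorem. Further cases include $\ell_1$ blocks and the
variation norm $\max_j z_j-\min_j z_j$ on log-likelihood vectors modulo constants.
Although $X$ embeds isometrically in an $\ell_\infty$-space, this does not reduce
Theorem~\ref{thm:blocks} to the case $d=1$. The $\ell_\infty$ algorithm would query
points outside the embedded subspace, and there is no nonexpansive retraction onto
that subspace unless the unit ball is a parallelotope~\cite{Nac50}.\medskip

\noindent\textbf{Our second contribution.}
When the factors are lines, the algorithm does not need to know their metrics. An
$(M,S)$-\emph{metric} on $[0,1]^k$ is a metric of the form
\[
\rho(x,y)=\max_{i\in[k]}|\phi_i(x_i)-\phi_i(y_i)|,
\]
where each $\phi_i$ is continuous and piecewise linear, with at most $M$ pieces and
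all slopes in $[1/S,1]$. Breakpoints and slopes may be arbitrary real numbers.

\begin{theorem}\label{thm:unknown}
Suppose that $f\colon[0,1]^k\to[0,1]^k$ is a $(1-\gamma)$-contraction for some
$(M,S)$-metric. Without any access to this metric, one can find $x$ with
$\|f(x)-x\|_\infty\le\eps$ using $(kM)^{O(1)}\log(S/\eps\gamma)$ queries and time
$\poly(k,M,\log(S/\eps\gamma))$.
\end{theorem}

Such a map may expand $\ell_\infty$-distances by a factor of about $S$. Changing
variables would require the $\phi_i$ to relative accuracy about $\gamma$, and our
algorithm never tries to recover them.

The proof uses much less than contraction. Suppose that $V(x)=\max_iV_i(x_i)$, where
each $V_i$ is an unknown $1$-Lipschitz function with $M$ linear pieces that first
decreases and then increases. Suppose that an oracle, given $x$, either accepts $x$ or
returns a point at which $V$ is smaller by $\delta$. It may choose this point
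adversarially, and it reveals no value of $V$. Following the oracle takes up to
$1/\delta$ steps, whereas we find an accepted point in time
$\poly(k,M,\log(1/\delta))$. This problem contains both $\ell_\infty$-contraction, with
$M=2$, and the Tarski problem with a unique fixed point, with $M=2N$
(Proposition~\ref{prop:tarski}). So the Tarski lower bound does not arise merely from
the lack of a known metric. It needs Lyapunov functions with very many pieces.

The main obstacle in Theorem~\ref{thm:unknown} is to compute balanced points.
In~\cite{Ope26,Fea26} they minimize a weighted sum of maxima of functions
$\pm x_i+\kappa$. This works because all slopes have absolute value one, so the
gradient of the sum is a count of votes. Once the slopes are themselves guessed, the
vector of votes is in general not a gradient. Chen, Li and Yannakakis~\cite{CLY26}
observed that the map defining their own balanced points is
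$\ell_\infty$-nonexpansive, and computed these points with a fixed point algorithm. We
follow this idea in the dual norm. Moving one coordinate only transfers votes between
that coordinate and the others, and this makes our balancing map
$\ell_1$-nonexpansive, whatever the slopes are (Lemma~\ref{lem:nonexp}).

We are not aware of an earlier polynomial-time algorithm for the class of maps in either
theorem. Our exponents are very large, and the query bounds are far from the
$O(k\log(1/\eps))$ of~\cite{CLY25}. We do not handle curved blocks such as discs,
polyhedral norms that are part of the input, or $\gamma=0$ in
Theorem~\ref{thm:unknown}.

\section{Preliminaries}

Logarithms are to base two, $[n]=\{1,\dots,n\}$, $k\ge2$, and $\eps,\delta\le1/2$. We write
$X=([0,1]^d)^k$ and call $x_i\in[0,1]^d$ the $i$-th \emph{block} of $x\in X$.
Throughout, $\calN\subset\mathbb Q^d$ is a fixed finite set of vectors with
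$\|a\|_1\le1$. Constants may depend on $d$ and $\calN$.

\begin{definition}[Terms]
A \emph{type} is a pair $(i,a)\in[k]\times\calN$. A \emph{term} of type $(i,a)$ is a
function $g\colon X\to\R$, given by its parameters, in one of two settings.
\begin{itemize}
\item[(A)] Here $d$ and $\calN$ are arbitrary, and $g(x)=\ip{a}{x_i}+\kappa$ with
$\kappa\in[-1,3]$.
\item[(B)] Here $d=1$ and $\calN=\{\pm1\}$, and
$g(x)=\min_{l\in[3]}(\alpha_l\,a\,x_i+\kappa_l)$ with $\alpha_l\in[0,2]$ and
$\kappa_l\in[-1,3]$.
\end{itemize}
A term is \emph{proper} if its slopes $\alpha_l$ are at most $1$ and its intercepts are
at most $2$.
\end{definition}

In both settings, a term is a nondecreasing $2$-Lipschitz function of $\ip a{x_i}$. We
prove both theorems through the following problem.

\begin{definition}[$\Descent(n,\delta)$]
Let $n\ge k$. There is a hidden nonempty set $A$ of at most $n$ proper terms, and
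$V=\max_{g\in A}g$. On a query $x\in X$, the oracle either accepts or returns some
$x'\in X$ with $V(x')\le V(x)-\delta$. The goal is to make a query that is accepted.
\end{definition}

The function $V$ is $1$-Lipschitz in the $\ell_\infty$-norm. So we may replace $\delta$ by
the power of two in $(\delta/4,\delta/2]$ and round every coordinate of every answer down
to a multiple of it. We assume from now on that this has been done.

Call a function from $[0,1]$ to $[0,1]$ a \emph{valley} if it is $1$-Lipschitz, piecewise
linear, nonincreasing up to some point, and nondecreasing after that point.

\begin{lemma}\label{lem:valley}
If $V_1,\dots,V_k$ are valleys with at most $M$ pieces each, then $\max_iV_i(x_i)$ is a
maximum of at most $kM$ proper terms of setting \textup{(B)}.
\end{lemma}
\begin{proof}
Let $[s,s']$ be a piece with slope $\alpha$ in the nondecreasing part of $V_i$. The function
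\[
z\mapsto\min\big\{V_i(s)+(z-s),\ V_i(s)+\alpha(z-s),\ V_i(s')\big\}
\]
is a proper term of type $(i,+1)$ that equals $V_i$ on $[s,s']$. It is at most $V_i$ to the
left of $s$ by the Lipschitz bound, and to the right of $s'$ by monotonicity. Pieces in the
nonincreasing part give terms of type $(i,-1)$ in the same way.
\end{proof}

\begin{lemma}\label{lem:reductions}
The problem of Theorem~\ref{thm:blocks} reduces to $\Descent(O(k),\Omega(\eps^2))$ in
setting \textup{(A)}. The problem of Theorem~\ref{thm:unknown} reduces to
$\Descent(k(M+1),\eps\gamma/2S)$ in setting \textup{(B)}. Each query costs one evaluation
of $f$.
\end{lemma}
\begin{proof}
In both cases the oracle accepts exactly the $\eps$-fixed points.

For the first reduction, rescale the norm and $\eps$ by a constant so that
$\|z\|_B=\max_{a\in\calN}\ip az$ with $\calN$ as above. The map $f'=(1-\eps/2)f$ is a
$(1-\eps/2)$-contraction of $X$, and $\|f'(x)-f(x)\|\le\eps/2$. Let $h$ be its fixed point.
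Then $V(x)=\|x-h\|$ is a maximum of $k|\calN|$ proper terms. If $x$ is not accepted, then
$2V(x)\ge\|f'(x)-x\|>\eps/2$, so the answer $f'(x)$ decreases $V$ by at least $\eps^2/8$.

For the second, let $h$ be the fixed point of $f$ and let $V(x)=\rho(x,h)$. Each function
$|\phi_i(\cdot)-\phi_i(h_i)|$ is a valley with at most $M+1$ pieces, so
Lemma~\ref{lem:valley} applies. If $x$ is not accepted, then
$2V(x)\ge\rho(x,f(x))>\eps/S$, so the answer $f(x)$ decreases $V$ by at least
$\eps\gamma/2S$.
\end{proof}

We will solve $\Descent(n,\delta)$ in time $\poly(n,\log(1/\delta))$. The dependence on $n$
cannot be made polylogarithmic.

\begin{proposition}\label{prop:tarski}
No algorithm solves $\Descent(n,\delta)$ in setting \textup{(B)} with
$\poly(k,\log n,\log(1/\delta))$ queries.
\end{proposition}
\begin{proof}
By~\cite{CGL26}, $\poly(k,\log N)$ queries do not suffice to find the fixed point of a
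monotone self-map $F$ of $\{0,\dots,N\}^k$, even if it has only one. For such a map, the
boxes $[F^s(0,\dots,0),F^s(N,\dots,N)]$, $s\ge0$, are nested, $F$ maps each into the next,
and the box with $s=kN$ consists of the fixed point. For an integer $z$, let $W_i(z)$ count the
$s\in[kN]$ for which $z$ lies outside the $i$-th side of box $s$. Then
$\max_iW_i(z_i)$ counts the boxes that miss the grid point $z$. It drops by at least one when
$F$ is applied to a point that is not fixed.

Define $W_i$ at each half-integer as the larger of the two neighboring values, and
interpolate linearly. Rounding to a nearest integer then never increases $W_i$. With
$\delta=1/(2kN^2)$, the function $V_i(x_i)=\delta W_i(Nx_i)$ is a valley with $2N$ pieces.
On a query $x$, round $Nx$ to a grid point $z$, accept if $F(z)=z$, and otherwise return
$F(z)/N$. This is an instance of $\Descent(2kN,\delta)$.
\end{proof}

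Finally, we need a substitute for the coordinatewise median. Put $H=d+1$. Given
$z^1,\dots,z^s\in X$, we let $\Mid(z^1,\dots,z^s)$ be a point $y\in X$ such that, for every
type $(i,a)$, the number $\ip a{y_i}$ is at most the $\lceil s/H\rceil$-th largest of the
numbers $\ip a{z^l_i}$. Such a point exists by the centerpoint theorem~\cite{Rad46}, applied
in each block. We compute it by choosing, for each block, a vertex of the polytope defined by
these constraints. Since terms are monotone, for every term $g$,
\begin{equation}\label{eq:mid}
g\big(\Mid(z^1,\dots,z^s)\big)\le g(z^l)\quad\text{for at least $s/H$ indices $l$.}
\end{equation}

\section{The Polynomial Decomposition Theorem}\label{sec:main}

By Lemma~\ref{lem:reductions}, the next statement implies Theorems~\ref{thm:blocks}
and~\ref{thm:unknown}.

\begin{theorem}\label{thm:descent}
In settings \textup{(A)} and \textup{(B)}, the problem $\Descent(n,\delta)$ can be solved with
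$n^{O(1)}\log(1/\delta)$ queries and in time $\poly(n,\log(1/\delta))$.
\end{theorem}

\noindent\textit{Remark.}
The plan of the recursion is due to OpenAI~\cite{Ope26}, and the language of bettors is
Fearnley's~\cite{Fea26}. From them we take bettors with a constant number of guesses,
thresholds read off earlier points, the passing of wealth between calls, and the reweighting
argument with light and heavy rounds. Here the bettors also guess the shape of $V$,
centerpoints replace medians, and bets are settled at uneven odds. We give a complete proof,
which is shortened by keeping two separate accounts.\medskip

We first describe the idea. A \emph{bettor} guesses a constant number of terms of $V$. At a
point $c$, it bets that the largest of its terms will go down. We choose $c$ so that the
bettors as a whole cannot profit. A bettor whose guesses are right can still lose, because its
largest term need not attain $V(c)$. We therefore settle the bets against a point $y$, found
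recursively, at which $V$ is below a constant fraction of the values $g(c)$, $g\in A$. Then most
right bettors win. The recursive call pays more attention to the terms that are large at $c$,
so after $O(\log n)$ levels every term is small at most of the points on the stack, and one query
at their centerpoint supplies $y$. A call may fail to return a good point, but then it multiplies
the wealth of right bettors. Total wealth never grows, so this cannot go on for long.\medskip

\noindent\textbf{Constants.}
Let $\beta\in(0,1]$ be the power of two defined in Section~\ref{sec:votes}. It depends only on
$\calN$. Put $K=4^H$ and $q=1/(2K)$, choose an integer $m$ with $(1-q)^m\le\beta/6$, and set
\[
\theta=\frac{\beta}{16H},\qquad \Lambda=3K^{m+1},\qquad G=1+\frac{2\Lambda}{\theta},\qquad
r=\Big\lceil\frac{2G+2}{\theta}\Big\rceil .
\]
All of these are constants. We also use $D=\lceil\log n\rceil+1$ and $\eta=\delta/8$.\medskip

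\noindent\textbf{Bettors.}
Let $\mu$ be the distribution of a term with uniformly random type and independent uniformly
random parameters. A \emph{stack} of depth $j$ is a sequence $\mathbf x=(x^1,\dots,x^j)$ of points
of $X$. A \emph{bettor} for this stack is a pair $(\mathbf g;b)$, where
$\mathbf g=(g_0,g_1,\dots,g_m)$ is a sequence of terms and $b\in\{0,1\}^j$. Its \emph{threshold} is
\[
\tau=\begin{cases}g_0(x^l)-2\eta&\text{if $l$ is the last position with $b_l=1$},\\
-\infty&\text{if $b$ contains no $1$}.\end{cases}
\]
Its \emph{leader} at $c\in X$ is the first of $g_1,\dots,g_m$ with the largest value at $c$. The
bettor \emph{plays} at $c$ if this value is at least $\tau$. A playing bettor whose leader has type
$(i,a)$ \emph{wins} against $y\in X$ if $\ip a{y_i-c_i}\le-\delta/4$, and \emph{loses} otherwise.
We write $\Win(c,y)$ and $\Lose(c,y)$ for these two sets of bettors.

A \emph{wealth function} $w$ is a positive measurable function on bettors, bounded above and away
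from zero. For a set $E$ of bettors, $w(E)$ is the integral of $w$ over $E$, with respect to
$\mu^{m+1}$ in $\mathbf g$ and counting measure in $b$. We write $|w|$ for the total wealth.

\begin{definition}[Balanced point]
A point $c\in X$ is \emph{balanced} for $w$ if
\[
\beta\cdot w(\Win(c,y))\le w(\Lose(c,y))+|w|/r\qquad\text{for every $y\in X$.}
\]
\end{definition}

Section~\ref{sec:impl} shows that balanced points exist and explains how to compute them.

\begin{algorithm}[t]
\caption{$\Search(\mathbf x,w)$}\label{alg:search}
\DontPrintSemicolon
\KwIn{A stack $\mathbf x$ of depth $j\le D$ and a wealth function $w$ on its bettors.}
\KwOut{A point of $X$ and a new wealth function.}
\If{$j=D$}{
Query $\Mid(\mathbf x)$, and stop the whole computation if it is accepted.\;
\Return the oracle's answer and $w$.\;}
$P_0\gets w$ and $Q_0\gets w$.\;
\For{$s=1,\dots,r$}{
Let $c^s$ be a balanced point for $Q_{s-1}$.\;
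Define $w'(\mathbf g;b0)=w'(\mathbf g;b1)=P_{s-1}(\mathbf g;b)/2$.\;
$(y^s,w'')\gets\Search((\mathbf x,c^s),w')$.\;
Define $P_s(\mathbf g;b)=w''(\mathbf g;b0)+w''(\mathbf g;b1)$.\;
Let $Q_s$ be $(1+\beta/2)Q_{s-1}$ on $\Win(c^s,y^s)$, $Q_{s-1}/2$ on $\Lose(c^s,y^s)$, and
$Q_{s-1}$ elsewhere.\;}
\Return $\Mid(y^1,\dots,y^r)$ and $w/2+P_r/4+Q_r/8$.\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:descent}]
Start with $w\equiv1$ and call Algorithm~\ref{alg:search} repeatedly on the empty stack, each time
with the wealth function returned by the previous call. We refer to an iteration of its loop as a
\emph{round}.\medskip

\noindent\textbf{Overview.}
The analysis assigns goals to calls. The algorithm does not know them. A \emph{goal} for a stack
$(x^1,\dots,x^j)$ is a tuple $(t,\pi,u,b)$, where $\pi$ is a probability distribution on $A$,
$u\in A$, $b\in\{0,1\}^j$, and the following hold.
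\begin{enumerate}
\item If $l$ is the last position with $b_l=1$, then $t=u(x^l)$. If $b$ contains no $1$, then
$t=-\infty$.
\item For every $g\in A$, we have $\pi(g)\ge K^{N(g)}/(2^jn)$, where $N(g)$ is the number of
$l\in[j]$ with $g(x^l)>t$.
\end{enumerate}
A call that returns the point $y$ \emph{misses} this goal if $V(y)>t-\delta$.

For $g\in A$, let $\mu_g$ be the distribution obtained by adding to each parameter of $g$ an
independent uniform number in $[0,\eta/2]$. A term drawn from $\mu_g$ is within $\eta$ of $g$
everywhere on $X$. The density of $\mu_g$ with respect to $\mu$ is at most
\[
\Gamma=k|\calN|\,(8/\eta)^6 .
\]
Put $\mu_\pi=\sum_{g\in A}\pi(g)\mu_g$. With a goal we associate two distributions of
$(g_0,g_1,\dots,g_m)$:
\[
\nu_0=\mu_u\otimes\mu_\pi^m\qquad\text{and}\qquad\nu=\tfrac12(\mu_u+\mu_\pi)\otimes\mu_\pi^m .
\]
In integrals against them, wealth functions are evaluated at the string $b$ of the goal. We show
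that total wealth never grows (Lemma~\ref{lem:mass}), while a call that misses a goal increases the
average logarithmic wealth under $\nu$ (Lemma~\ref{lem:gain}).\medskip

\noindent\textbf{Correctness.}

\begin{lemma}\label{lem:mass}
If a call with input $w$ returns $\hat w$, then $\hat w\ge w/2$ pointwise and $|\hat w|\le|w|$.
\end{lemma}
\begin{proof}
The first claim is immediate. We prove the second by downward induction on the depth, the case
$j=D$ being trivial. By induction, $|P_r|\le|w|$. Since $c^s$ is balanced,
$|Q_s|\le(1+\frac1{2r})|Q_{s-1}|$, and so $|Q_r|\le2|w|$. Hence
$|\hat w|\le(\frac12+\frac14+\frac28)|w|$.
\end{proof}

\begin{lemma}\label{lem:gain}
Suppose that a call with input $w$ returns $(y,\hat w)$. For every goal that it misses,
\[
\int\log(2\hat w/w)\,d\nu\ge G .
\]
\end{lemma}
\begin{proof}
We use downward induction on the depth $j$. Fix a goal $(t,\pi,u,b)$.

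Let $j=D$. If some $g\in A$ had $g(\Mid(\mathbf x))>t$, then \eqref{eq:mid} would give
$N(g)\ge D/H$, and therefore $\pi(g)\ge4^D/(2^Dn)>1$. So $V(\Mid(\mathbf x))\le t$, and the
oracle's answer satisfies $V(y)\le t-\delta$. Thus no goal is missed.

Now let $j<D$ and suppose that the goal is missed. Consider round $s$ and write $c=c^s$. Call the
round \emph{light} if $\pi\{g:g(c)>t\}\le2q$, and \emph{heavy} otherwise. Define its \emph{level}
$\ell$ as follows. In a light round, $\ell=t$. In a heavy round, $\ell$ is the largest number with
$\pi\{g:g(c)\ge\ell\}\ge q$; in this case $\ell>t$ and $\pi\{g:g(c)>\ell\}<q$. Call the round
\emph{clean} if $V(y^s)\le\ell-\delta$.

By \eqref{eq:mid}, applied to a term that attains $V(y)$, at least $r/H$ rounds have
$V(y^s)>t-\delta$. None of them is both light and clean. Hence
\begin{equation}\label{eq:count}
\text{at least $r/H$ rounds are heavy or unclean.}
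\end{equation}

\noindent\textbf{Unclean rounds increase $P$.}
Let $F_s(\mathbf g)=\log\big(2P_s(\mathbf g;b)/P_{s-1}(\mathbf g;b)\big)$. By
Lemma~\ref{lem:mass}, $F_s\ge0$ in every round. We claim that
\begin{equation}\label{eq:unclean}
\int F_s\,d\nu\ge(G-1)/\Lambda\qquad\text{if round $s$ is unclean.}
\end{equation}

For any $t'\ge t$ with $\pi\{g:g(c)>t'\}\le2q$, let $\pi_{t'}$ be obtained from $\pi$ by
multiplying the probability of each $g$ with $g(c)>t'$ by $K$ and renormalizing. The normalizing
factor lies between $1$ and $1+2qK=2$. So $\pi_{t'}\le K\pi$. Since $t'\ge t$, the pair
$(t',\pi_{t'})$ also satisfies the second condition of a goal for the stack $(\mathbf x,c)$.

Suppose that the recursive call misses a goal with string $b'\in\{b0,b1\}$ and associated
distribution $\nu'$. We have $P_s(\mathbf g;b)\ge w''(\mathbf g;b')$ and
$P_{s-1}(\mathbf g;b)=2w'(\mathbf g;b')$. The induction hypothesis therefore gives
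\begin{equation}\label{eq:child}
\int F_s\,d\nu'\ge\int\log(2w''/w')\,d\nu'-1\ge G-1 .
\end{equation}
Because $F_s\ge0$, it suffices to find an average of such distributions $\nu'$ that is at most
$\Lambda\nu$.

If the round is light and unclean, the recursive call misses the goal $(t,\pi_t,u,b0)$. Its
distribution satisfies $\nu'\le K^{m+1}\nu$, as required.

If the round is heavy and unclean, let
\[
U=\big\{u'\in A:\ u'(c)\le\ell\ \text{ and }\ \pi\{g:g(c)>u'(c)\}\le2q\big\}.
\]
Listing $A$ in decreasing order of value at $c$ shows that the second condition holds with
$\pi$-probability more than $2q$. The first fails with probability less than $q$. Hence
$\pi(U)\ge q$. Every $u'\in U$ has $t<u'(c)\le\ell$, where the first inequality holds because the
round is heavy. So $(u'(c),\pi_{u'(c)},u',b1)$ is a goal, and the recursive call misses it. Draw $u'$
from $\pi$ conditioned on $U$. The average of $\mu_{u'}$ is at most $\mu_\pi/q=2K\mu_\pi$. The
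average of the distributions $\nu'$ is thus at most
\[
\tfrac12(2K\mu_\pi+K\mu_\pi)\otimes(K\mu_\pi)^m\le3K^{m+1}\nu=\Lambda\nu .
\]
This proves \eqref{eq:unclean}.\medskip

\noindent\textbf{Clean heavy rounds increase $Q$.}
Draw $\mathbf g$ from $\nu_0$. The threshold of $(\mathbf g;b)$ satisfies
$t-3\eta\le\tau\le t-\eta$, with $\tau=-\infty$ if $t=-\infty$. Consider a clean round, and suppose
that the leader $g$, of type $(i,a)$, has $g(c)\ge\ell-3\eta$. Since
$g(y^s)\le V(y^s)+\eta\le\ell-\delta+\eta$, we get $g(c)-g(y^s)\ge\delta/2$. As $g$ is a
nondecreasing $2$-Lipschitz function of $\ip a{x_i}$, this forces
$\ip a{y^s_i-c_i}\le-\delta/4$. So the bettor wins if it plays.

In a clean light round, a playing bettor has $g(c)\ge\tau\ge\ell-3\eta$, so it does not lose. In a
clean heavy round, with probability at least $1-(1-q)^m\ge1-\beta/6$, one of $g_1,\dots,g_m$ is a
perturbation of a term whose value at $c$ is at least $\ell$. Then the leader has
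$g(c)\ge\ell-\eta\ge\tau$, so the bettor plays and wins. Using $\log(1+\beta/2)\ge\beta/2$ and
$(1-\beta/6)\beta/2-\beta/6\ge\beta/4$, we obtain
\begin{equation}\label{eq:bets}
\int\log(Q_s/Q_{s-1})\,d\nu_0\ \ge\
\begin{cases}\beta/4&\text{in a clean heavy round},\\
0&\text{in a clean light round},\\
-1&\text{in an unclean round}.\end{cases}
\end{equation}

\noindent\textbf{One of the two accounts grows.}
If at least $\theta r$ rounds are unclean, then \eqref{eq:unclean} gives
\[
\int\log(P_r/w)\,d\nu=\sum_{s=1}^r\int F_s\,d\nu-r\ge\theta r\,\frac{G-1}\Lambda-r=r .
\]
Since $2\hat w\ge P_r/2$, the integral in the lemma is at least $r-1\ge G$.

Otherwise, by \eqref{eq:count}, at least $r/H-\theta r\ge r/(2H)$ rounds are clean and heavy. Then
\eqref{eq:bets} gives
\[
\int\log(Q_r/w)\,d\nu_0\ge\frac{\beta r}{8H}-\theta r=\theta r .
\]
We have $2\hat w\ge Q_r/4$, $\nu\ge\nu_0/2$ and $\log(2\hat w/w)\ge0$. So the integral in the lemma
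is at least $(\theta r-2)/2\ge G$.
\end{proof}

\noindent\textbf{Query complexity and time complexity.}
For the empty stack, take the goal with $t=-\infty$, $\pi$ uniform on $A$, and any $u\in A$. Every
outermost call that returns misses it. Let $w$ be the wealth function after $L$ such calls.
Lemma~\ref{lem:gain}, Jensen's inequality and Lemma~\ref{lem:mass} give
\[
L\le L(G-1)\le\int\log w\,d\nu\le\log\int w\,d\nu\le\log\big(\Gamma^{m+1}|w|\big)\le(m+1)\log\Gamma .
\]
Hence some query is accepted within $O(\log(k/\delta))$ outermost calls. Each of them makes at most
$r^D=n^{O(1)}$ queries and has at most $2r^D$ rounds in total. The whole run therefore has
$T=n^{O(1)}\log(1/\delta)$ queries and rounds.

By Lemma~\ref{lem:implement} below, the wealth functions and balanced points can be computed in time
$\poly(T,n,\log(1/\delta))$, and the balanced points are dyadic with polynomially many bits. Each use
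of $\Mid$ selects vertices of polytopes with a fixed constraint matrix, so it multiplies the common
denominator of its inputs by a fixed constant. These uses are nested at most $D$ deep. So all points
have polynomial length, and the running time is $\poly(n,\log(1/\delta))$.
\end{proof}

\section{Implementation of the Balancing Step}\label{sec:impl}

This section proves the remaining lemma.

\begin{lemma}\label{lem:implement}
Every wealth function has a balanced point. During the first $T$ rounds of the algorithm, all wealth
functions and balanced points can be computed in time $\poly(T,n,\log(1/\delta))$. The coordinates of
the balanced points are dyadic numbers with $O(T+\log(n/\delta))$ bits.
\end{lemma}

\subsection{Votes and balanced points}\label{sec:votes}

Fix a stack and a wealth function $w$, scaled so that $|w|=1$. The \emph{status} of a bettor at $x$ is
the type of its leader if it plays, and \emph{idle} otherwise. Let $w_{i,a}(x)$ be the wealth of the
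bettors with status $(i,a)$. The \emph{vote} at $x$ is the vector $R(x)\in(\R^d)^k$ with blocks
\[
R_i(x)=\sum_{a\in\calN}w_{i,a}(x)\,a .
\]
Note that $\|R(x)\|_1\le1$. Let $\bar w$ be an upper bound on $\sum_b\sup_{\mathbf g}w(\mathbf g;b)$,
and define
\[
\lambda=\frac1{12(m+1)^2\,\bar w},\qquad\Psi(x)=\clip\big(x-\lambda R(x)\big),
\]
where $\clip$ truncates every coordinate to $[0,1]$. We call $\Psi\colon X\to X$ the \emph{balancing
map}.

To define $\beta$, we use Hoffman's bound~\cite{Hof52}: for every matrix $E$ there is a constant $C$
such that, whenever $\{z:Ez\le e\}$ is nonempty, every point $x$ is within $\ell_\infty$-distance
$C\|(Ex-e)^+\|_\infty$ of it. Consider the finitely many matrices whose rows are the facet normals of
$[0,1]^d$ together with a subset of $\calN$. Let $C\ge1$ be a power of two that works for all of them,
and put $\beta=1/C$.

\begin{lemma}\label{lem:stationary}
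If $\|\Psi(c)-c\|_\infty\le\zeta:=\dfrac{\delta}{4r(dk/\lambda+1)}$, then $c$ is balanced.
\end{lemma}
\begin{proof}
Write $R=R(c)$ and $c'=\Psi(c)$. Since $c'$ is the Euclidean projection of $c-\lambda R$ onto $X$, every
$z\in X$ satisfies $\lambda\ip R{z-c'}\ge\ip{c-c'}{z-c'}\ge-dk\zeta$. Therefore
\begin{equation}\label{eq:stationary}
\ip R{z-c}\ge-\zeta(dk/\lambda+1)=-\frac\delta{4r}\qquad\text{for all $z\in X$.}
\end{equation}
Given $y\in X$, let $W_i=\{a\in\calN:\ip a{y_i-c_i}\le-\delta/4\}$. The polytope
\[
\big\{z_i\in[0,1]^d:\ \ip a{z_i-c_i}\le-\delta/4\ \text{ for all }a\in W_i\big\}
\]
contains $y_i$, and $c_i$ violates each of its inequalities by at most $\delta/4$. So it contains a point
$z_i$ with $\|z_i-c_i\|_\infty\le C\delta/4$. A bettor with status $(i,a)$ wins exactly when $a\in W_i$.
For $z=(z_1,\dots,z_k)$ we thus have
\[
\ip R{z-c}\le-\frac\delta4\,w(\Win(c,y))+\frac{C\delta}4\,w(\Lose(c,y)).
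\]
Together with \eqref{eq:stationary}, this gives $w(\Win(c,y))\le C\,w(\Lose(c,y))+1/r$. Now multiply by
$\beta$.
\end{proof}

\subsection{The balancing map is nonexpansive}

We first bound how fast the votes can change.

\begin{lemma}\label{lem:lipschitz}
The bettors whose statuses at $x$ and $x'$ differ have wealth at most $\|x-x'\|_\infty/(2\lambda)$.
\end{lemma}
\begin{proof}
Let $s=\|x-x'\|_\infty$. Every term changes by at most $2s$ between $x$ and $x'$. So the status can change
only if two of the numbers $\tau,g_1(x),\dots,g_m(x)$ are within $4s$ of each other. For fixed $b$, these
numbers are independent under $\mu^{m+1}$. Each $g_l(x)$ is a minimum of at most three expressions, and each
expression has an intercept that is uniform on an interval of length $4$. Hence $g_l(x)$ is within $4s$ of any
given number with probability at most $6s$. A union bound over pairs bounds the wealth in question by
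$6(m+1)^2\bar ws=s/(2\lambda)$.
\end{proof}

The same argument shows that, at any given point, the bettors with a tie among these $m+1$ numbers form a null
set. We ignore them below.

\begin{lemma}\label{lem:nonexp}
The map $\Psi$ is nonexpansive in the $\ell_2$-norm in setting \textup{(A)}, and in the $\ell_1$-norm in
setting \textup{(B)}.
\end{lemma}
\begin{proof}
Clipping is nonexpansive in both norms, so it suffices to consider $x\mapsto x-\lambda R(x)$.\medskip

\noindent\textbf{Setting (A).}
The terms are affine, so $R$ is defined on all of $\R^{dk}$, and Lemma~\ref{lem:lipschitz} holds there. Let
$\Phi(x)$ be the integral of $\max\{\tau,g_1(x),\dots,g_m(x)\}$ against $w$. This function is convex, and
$\nabla\Phi=R$ because ties are null. By Lemma~\ref{lem:lipschitz},
\[
\|R(x)-R(x')\|_2\le\|R(x)-R(x')\|_1\le\|x-x'\|_\infty/\lambda\le\|x-x'\|_2/\lambda .
\]
The gradient of a convex function with this Lipschitz constant satisfies
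$\ip{R(x)-R(x')}{x-x'}\ge\lambda\|R(x)-R(x')\|_2^2$, by~\cite{BH77}. Expanding the square now gives
$\|x-x'-\lambda(R(x)-R(x'))\|_2\le\|x-x'\|_2$.\medskip

\noindent\textbf{Setting (B).}
Any two points of the cube are joined by a path that changes one coordinate at a time and whose length is their
$\ell_1$-distance. So we may assume that $x'$ is obtained from $x$ by increasing one coordinate $i$ by $s>0$.

In this move, terms of type $(i,+1)$ weakly increase and terms of type $(i,-1)$ weakly decrease. All other terms
and all thresholds stay fixed. Call a status \emph{neutral} if it is idle or belongs to a coordinate other than
$i$. A bettor with status $(i,+1)$ keeps it. A bettor with a neutral status either keeps that same status or
changes to $(i,+1)$. The only possible changes are therefore
\[
\text{neutral}\to(i,+1),\qquad(i,-1)\to\text{neutral},\qquad(i,-1)\to(i,+1).
\]
Let $\omega_1,\omega_2,\omega_3$ be the wealth of the bettors that make these three changes. Then
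\[
R_i(x')-R_i(x)=\omega_1+\omega_2+2\omega_3\qquad\text{and}\qquad
\sum_{i'\ne i}|R_{i'}(x')-R_{i'}(x)|\le\omega_1+\omega_2 .
\]
Lemma~\ref{lem:lipschitz} gives $\lambda(\omega_1+\omega_2+2\omega_3)\le s$. Hence
\[
\big\|x'-x-\lambda(R(x')-R(x))\big\|_1\le s-\lambda(\omega_1+\omega_2+2\omega_3)+\lambda(\omega_1+\omega_2)\le s .
\qedhere
\]
\end{proof}

\subsection{Computing balanced points}

We use the following known result.

\begin{lemma}[\cite{Lp}; see also \cite{L1} for $p=1$ and \cite{STW93,HKS99} for $p=2$]\label{lem:solver}
Let $p\in\{1,2\}$. There is a deterministic algorithm that, given an evaluation oracle for an
$\ell_p$-nonexpansive map $\Psi\colon[0,1]^N\to[0,1]^N$ and $\zeta>0$, finds $x$ with $\|\Psi(x)-x\|_p\le\zeta$
in time $\poly(N,\log(1/\zeta))$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:implement}]
The map $\Psi$ is continuous, so it has a fixed point by Brouwer's theorem. This point is balanced by
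Lemma~\ref{lem:stationary}.

We next bound the sizes of the numbers. The first $T$ rounds contain $O(T)$ updates of wealth functions. Each new
value is a combination of at most three old values, with positive dyadic coefficients from a fixed finite set. So
all values are dyadic numbers with $O(T)$ bits, between $2^{-O(T)}$ and $2^{O(T)}$. There are at most $2^D\le4n$
strings $b$. After scaling to $|w|=1$, we may thus take $\bar w=2^{O(T)}n$, which gives
$\log(1/\zeta)=O(T+\log(n/\delta))$ in Lemma~\ref{lem:stationary}.

By Lemmas~\ref{lem:nonexp} and~\ref{lem:solver}, we can find a point with $\ell_p$-residual at most $\zeta/2$ for
$\Psi$, where $p=2$ in setting (A) and $p=1$ in setting (B). Round it to a dyadic point $c\in X$ within
$\ell_1$-distance $\zeta/4$. Since $\Psi$ is nonexpansive, $c$ has residual at most $\zeta$, so it is balanced. Its
coordinates need $O(T+\log(n/\delta))$ bits. This bound does not depend on the lengths of earlier points.

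It remains to store the wealth functions and evaluate $\Psi$. Fix $b$ and the types of $g_0,\dots,g_m$. There are
at most $4n(k|\calN|)^{m+1}$ choices. The remaining parameters range over a box of constant dimension, at most
$6(m+1)$. The status at a given point is determined by a constant number of comparisons between affine functions of
these parameters. Whether a bettor wins depends only on its status and on the two points of the round. Hence every
wealth function is constant on the open cells of an arrangement of $\poly(T,n)$ hyperplanes, whose coefficients have
polynomial length. We store its value on each cell.

To evaluate $R(x)$ at a rational point $x$, add the hyperplanes that determine the status at $x$, and sum wealth times
normalized volume over the cells of each status. In constant dimension, the cells of an arrangement can be listed, and
their volumes computed exactly, in polynomial time. No query to the oracle is needed. This proves the lemma, and with
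it Theorems~\ref{thm:descent}, \ref{thm:blocks} and~\ref{thm:unknown}.
\end{proof}

\section*{AI disclosure}
This paper was written by an AI system. Its proofs have not been machine-checked.

\end{document}
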